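# Worst-Case Consensus Rates over Cluster Networks: A Cube-Root Approximation and Matching Unique-Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale analysis bounds the rate of consensus over a cluster network using only the aggregate graph, the cluster sizes, and a lower bound $\sigma$ on the algebraic connectivity of the clusters. We ask how accurate such a bound can be. We consider unweighted undirected networks with at most one link between any two clusters, maximum aggregate degree $\Delta$, and clusters of at least $2\max\{\Delta,\sigma\}$ nodes. Let $\theta=\max\{1,\Delta/\sigma\}$. Known decomposition bounds determine the slowest rate compatible with these data within a factor $O(\theta)$. We show that a semidefinite program on the aggregate graph determines it within $O(\theta^{1/3})$, and we construct examples attaining this order. We then show that achieving any smaller order in polynomial time is as hard as Unique Games, even for equal clusters. By the recently announced proof of the Unique Games Conjecture, it is NP-hard.

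## I. INTRODUCTION

Many large networks consist of dense clusters joined by few links. Since the work of Chow and Kokotović [2], they have been studied through the aggregate graph, which has one node per cluster; see [3] for nonlinear dynamics and [4] for rarely active links. Dutta, Boker and Doan [1] used this description to give an explicit convergence rate for consensus. Their bound needs no knowledge of the gateways, the nodes to which the external links attach. It does require the internal connectivity to dominate the aggregate Laplacian.

For equal clusters, the exponent in [1] is within a factor of four of the truth. Any substantial improvement must therefore weaken the hypothesis. The decomposition theorem of Jerrum, Son, Tetali and Vigoda [5] does so: it applies at every internal connectivity $\sigma$, but can lose a factor of order $\theta=\max\{1,\Delta/\sigma\}$. See [6] for a recent treatment of such theorems. The best conceivable bound is the smallest rate $\Lambda$ among all networks with the given aggregate data. We determine how closely an efficient method can approach it.

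**Main contributions.** We work with unit weights, at most one link per pair of clusters, and clusters of at least $2\max\{\Delta,\sigma\}$ nodes. We give a polynomial-time lower bound on $\Lambda$ whose worst-case loss has order exactly $\theta^{1/3}$. Assuming the hardness of Unique Games [12], for which a proof is announced in [13], we show that this order is optimal unless P = NP. Specifically, it is NP-hard to tell whether every network with the given data attains the rate of [1], or some network is slower by a factor of order $\theta^{1/3}$.

**Technical Approach.** A slow wiring makes each cluster act as a quantizer for the states of its neighbors. Holding $k$ gateways at different states costs about $\sigma k$ internally and leaves a mismatch of about $\Delta/k^2$ on the links. These costs balance at $k=\theta^{1/3}$. For hardness, we build instances in which a good labeling of a game lets almost every cluster see only two values. Without such a labeling, a low-energy state is nearly affine at most scales, and its values are too spread out to quantize cheaply. This uses the influence-decoding method of [14] and a discrete form of Dorronsoro's affine approximation estimate [15].

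**Novelty.** Our semidefinite program is a capacitated version of the fastest mixing problem [7]. Its dual and the use of Gaussian rounding follow [8]–[10], where the loss for the analogous vertex-expansion parameters is logarithmic in the degree. Adding edges to maximize algebraic connectivity is known to be NP-hard [11]. To our knowledge, the approximability of the worst wiring has not been studied, and both cube-root bounds are new.

## II. PROBLEM FORMULATION

Consider the dynamics $\dot x=-\mathbf Lx$, where $\mathbf L$ is the Laplacian of a connected simple graph. Its convergence rate is the second smallest eigenvalue $\sigma_2(\mathbf L)$.

The *aggregate data* consist of a connected simple graph $H$ on $r\ge2$ nodes, sizes $N_1,\dots,N_r$, and an integer $\sigma\ge1$. Let $\widetilde{\mathbf L}$ and $\Delta$ be the Laplacian and maximum degree of $H$. A *realization* is a simple graph partitioned into clusters $C_\alpha$ of sizes $N_\alpha$, such that:

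- each cluster induces a graph of algebraic connectivity at least $\sigma$;
- there is exactly one link between $C_\alpha$ and $C_\beta$ if $\alpha\beta\in E(H)$, and none otherwise.

**Assumption 1.** Throughout, $N_\alpha\ge2\max\{\Delta,\sigma\}$ for all $\alpha$.

Define
$$\Lambda=\min_{\text{realizations}}\sigma_2(\mathbf L),\qquad \theta=\max\{1,\Delta/\sigma\}.$$
Every rate guarantee based on the aggregate data is a lower bound on $\Lambda$. The exponent in [1, Theorem 1], stated there for a quadratic Lyapunov function, corresponds to
$$\Lambda\ge\frac{\sigma_2(\widetilde{\mathbf L})}{4N_{\max}}. \tag{1}$$
Its hypothesis is
$$\sigma\ge\frac{2\|\widetilde{\mathbf L}\|^2N_{\max}}{\sigma_2(\widetilde{\mathbf L})N_{\min}}, \tag{2}$$
which forces $\theta=1$.

For $y\in\mathbb R^r$, let $D(y)=\min_c\sum_\alpha N_\alpha(y_\alpha-c)^2$. Let $\bar\lambda$ be the minimum of $y^T\widetilde{\mathbf L}y/D(y)$ over nonconstant $y$. Then
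$$\min\Big\{\frac{\bar\lambda}{3},\frac{\bar\lambda\sigma}{3\Delta+\bar\lambda}\Big\}\le\Lambda\le\bar\lambda. \tag{3}$$
The first inequality is [5, Theorem 1]. The second follows by testing states that are constant on clusters. The two sides differ by a factor of order $\theta$.

## III. MODELING OF THE WORST WIRING

### A. Gateway profiles

A *profile* assigns to each cluster a number $y_\alpha$ and a finite set $S_\alpha\subset\mathbb R$ containing $y_\alpha$. They represent the bulk state and the gateway states. The energy of a profile is
$$\mathcal E=\sum_{\alpha\beta\in E(H)}\operatorname{dist}(S_\alpha,S_\beta)^2+\sigma\sum_\alpha\sum_{s\in S_\alpha}(s-y_\alpha)^2 .$$
Let $\Gamma$ be the infimum of $\mathcal E/D(y)$ over profiles with nonconstant $y$.

**Lemma 1.** *We have $\Gamma/2\le(\Gamma^{-1}+\sigma^{-1})^{-1}\le\Lambda\le2\Gamma$.*

*Proof.* Given a profile, choose for each edge $\alpha\beta$ a closest pair in $S_\alpha\times S_\beta$. In cluster $\alpha$, create one gateway for each chosen value other than $y_\alpha$. There are at most $\Delta$ of them. The remaining nodes, at least $N_\alpha/2\ge\sigma$ in number, form a clique and receive the value $y_\alpha$.

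Join every gateway to the same $\sigma$ clique nodes. The complement of the cluster then has $\sigma$ isolated nodes, so its Laplacian has norm at most $N_\alpha-\sigma$. Hence the cluster has algebraic connectivity at least $\sigma$. Attach each external link to nodes carrying its chosen values. The resulting state satisfies $x^T\mathbf Lx\le\mathcal E$ and $\min_c\|x-c\mathbf 1\|^2\ge D(y)/2$. Thus $\Lambda\le2\Gamma$.

Conversely, take any realization and $x\perp\mathbf 1$. Let $y$ be the vector of cluster averages and $e_x$ the vector of deviations from them. Let $S_\alpha$ consist of $y_\alpha$ and the values of $x$ on $C_\alpha$. Then $x^T\mathbf Lx\ge\mathcal E\ge\Gamma D(y)$ and $x^T\mathbf Lx\ge\sigma\|e_x\|^2$. Since $\|x\|^2=D(y)+\|e_x\|^2$, the middle inequality follows.

Finally, let $y$ indicate a smallest cluster, with $S_\alpha=\{0,1\}$ there and $\{0\}$ elsewhere. Then $\mathcal E=\sigma$ and $D(y)\ge N_{\min}/2\ge1$. So $\Gamma\le\sigma$, which gives the first inequality. ∎

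Call edge weights $w\in[0,1]^{E(H)}$ *admissible* if $\sum_{e\ni\alpha}w_e\le\sigma$ for every $\alpha$. The next lemma is the three-term splitting of [5], applied with these weights.

**Lemma 2.** *For every profile and every admissible $w$,*
$$\sum_{\alpha\beta\in E(H)}w_{\alpha\beta}(y_\alpha-y_\beta)^2\le3\mathcal E .$$

*Proof.* Let $\rho_\alpha=\max_{s\in S_\alpha}|s-y_\alpha|$. Then
$$(y_\alpha-y_\beta)^2\le3\big(\rho_\alpha^2+\operatorname{dist}(S_\alpha,S_\beta)^2+\rho_\beta^2\big).$$
Multiply by $w_{\alpha\beta}$ and sum. ∎

### B. The cost of one cluster

For $F=(F_1,\dots,F_d)\in\mathbb R^d$, define
$$Q(F)=\inf_{y\in S}\Big\{\sum_{s\in S}(s-y)^2+\sum_{a=1}^d\operatorname{dist}(F_a,S)^2\Big\},$$
where the infimum is over finite sets $S$ and points $y\in S$. If a cluster has $\sigma$ links to nodes at each value $F_a$, its least energy is $\sigma Q(F)$. We use three properties.

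- **(Q1)** $Q(\lambda F+c\mathbf 1)=\lambda^2Q(F)$, and applying a 1-Lipschitz map to all entries does not increase $Q$. To see this, apply the same map to $y$ and $S$.
- **(Q2)** $\sqrt Q$ is 1-Lipschitz in the Euclidean norm, being an infimum of 1-Lipschitz functions.
- **(Q3)** If the entries take $j$ distinct values and have range $\ell$, then $\ell^2/4\le Q(F)\le(j-1)\ell^2$. For the lower bound, join the extreme entries through their nearest points of $S$, passing through $y$ if those points differ. For the upper bound, let $S$ be the set of entries.

A *quantization instance* has a finite set of variables, two of which are terminals $\mathsf 0$ and $\mathsf 1$. It also has tuples $T_i$ of variables, with repetitions allowed, and weights $\omega_i>0$. For a real assignment $f$, put
$$\mathcal C(f)=\sum_i\omega_iQ(f(T_i)),\qquad \mathrm{opt}=\inf\{\mathcal C(f):f(\mathsf 0)=0,\ f(\mathsf 1)=1\}.$$
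The instance is *connected* if its tuples form a connected hypergraph on the variables.

## IV. MAIN RESULTS

Our rate bound is
$$\Phi=\max_{w\text{ admissible}}\ \min_{y\text{ nonconstant}}\frac{\sum_{\alpha\beta}w_{\alpha\beta}(y_\alpha-y_\beta)^2}{D(y)} .$$
This is a semidefinite program with one $r\times r$ matrix inequality. It can be solved to any fixed relative accuracy in polynomial time.

For the lower bound we use unique games. A *unique game* is a loopless multigraph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge $e=(u,v)$. Its *value* is the largest fraction of edges with $\lambda_v=\pi_e(\lambda_u)$, over all labelings $\lambda$. The following two lemmas are proved in the Appendix.

**Lemma 3.** *Let $k\ge320$ be an integer and $d=k^3$. Let $Y_1,\dots,Y_d$ be i.i.d., with $\Pr[Y_1\in[t,t+1/k)]\le3/k$ for all $t$. Then $\mathbb E\sqrt{Q(Y)}\ge\sqrt k/2000$.*

**Lemma 4.** *Let $c_1=4000^{-2}$. For every integer $k\ge320$ there is $\zeta>0$ with the following property. For each fixed $R$, a unique game can be transformed in polynomial time into a connected quantization instance whose longest tuples have length $k^3$, such that:*

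1. *if the value is at least $1-\zeta$, then $\mathrm{opt}\le42$;*
2. *if the value is at most $\zeta$, then $\mathrm{opt}\ge c_1k$.*

*The weights and their reciprocals are polynomially bounded.*

**Assumption 2.** For every $\zeta>0$ there are $R$ and a polynomial-time reduction from 3SAT to unique games with $R$ labels. Satisfiable formulas yield value at least $1-\zeta$, and unsatisfiable formulas yield value at most $\zeta$.

**Remark 1.** This is Khot's Unique Games Conjecture [12], and it is the main theorem of the preprint [13]. We use it only in Theorem 2 and its consequences.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumption 1,*
$$\Phi/6\le\Lambda\le C\,\theta^{1/3}\,\Phi .$$

**Remark 2.** Constant weights $w_e=1/\theta$ give $\Phi\ge\bar\lambda/\theta$, so the theorem recovers the lower bound in (3) up to a constant. Section V shows that the factor $\theta^{1/3}$ cannot be reduced.

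*Proof.* Lemma 2 gives $\Gamma\ge\Phi/3$, and Lemma 1 then gives the lower bound.

For the upper bound, consider centered Gaussian vectors $y$ with $\sum_\alpha N_\alpha y_\alpha=0$ and $\mathbb E D(y)=1$. Their covariance matrices form a compact convex set. By the minimax theorem, one of them satisfies
$$\max_{w\text{ admissible}}\sum_e w_e\ell_e=\Phi,\qquad \ell_{\alpha\beta}=\mathbb E(y_\alpha-y_\beta)^2 .$$
Linear programming duality gives $a_e,b_\alpha\ge0$ with
$$\ell_{\alpha\beta}\le a_{\alpha\beta}+b_\alpha+b_\beta,\qquad \sum_ea_e+\sigma\sum_\alpha b_\alpha=\Phi .$$

Let $k=\lceil\theta^{1/3}\rceil$, $t_j=(k/j)^{1/3}-1$, and $T=\{\pm t_j:1\le j\le k\}$. Then $0\in T$, and
$$\sum_{t\in T}t^2\le6k,\qquad \operatorname{dist}(s,T)\le\frac{(1+|s|)^4}{k}\quad(s\in\mathbb R). \tag{4}$$
The first estimate follows from $\sum_{j\le k}j^{-2/3}\le3k^{1/3}$. For $|s|\le t_1$, the second follows from
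$$t_j-t_{j+1}\le\tfrac13k^{1/3}j^{-4/3}\le(1+t_{j+1})^4/k.$$
For $|s|>t_1$, it follows from $(1+|s|)^3\ge k$.

Take the random profile $S_\alpha=y_\alpha+\sqrt{3b_\alpha}\,T$. Its internal energy is at most $18k\sigma\sum_\alpha b_\alpha$. An edge with $\ell_e\le3a_e$ contributes at most $3a_e$ in expectation.

Every other edge has an endpoint $\alpha$ with $0<\ell_{\alpha\beta}\le3b_\alpha$. The Gaussian $(y_\beta-y_\alpha)/\sqrt{3b_\alpha}$ then has variance at most one, so (4) gives
$$\mathbb E\operatorname{dist}(y_\beta,S_\alpha)^2=O(b_\alpha/k^2).$$
At most $\Delta\le\sigma k^3$ edges are charged to $\alpha$. Therefore $\Gamma=\Gamma\,\mathbb ED(y)\le\mathbb E\mathcal E=O(k\Phi)$, and Lemma 1 completes the proof. ∎

**Theorem 2.** *Suppose Assumption 2 holds. There is an absolute constant $C$ with the following property. Fix integers $\sigma\ge2$, $k\ge320$ and $n\ge2\sigma k^3$. For aggregate data with $\theta=k^3$ and all cluster sizes equal to $n$, 3SAT reduces in polynomial time to distinguishing*
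$$\text{(fast)}\quad\Lambda\ge\frac{\sigma_2(\widetilde{\mathbf L})}{4n}\qquad\text{from}\qquad\text{(slow)}\quad\Lambda\le\frac{C}{\theta^{1/3}}\cdot\frac{\sigma_2(\widetilde{\mathbf L})}{n}.$$
*Unsatisfiable formulas yield the fast case, and satisfiable formulas yield the slow case.*

**Remark 3.** The two cases are disjoint once $k>4C$. We have not optimized the constants.

1. Unless P = NP, no polynomial-time bound approximates $\Lambda$ within $o(\theta^{1/3})$. Unless NP = coNP, the same holds for lower bounds certified by any polynomial-size, efficiently checkable proof.
2. The fast case is exactly (1). Multiplying $\sigma$ by $\lambda\ge1$ multiplies $\Gamma$ by at most $\lambda$. In the slow case, (1) therefore still fails after $\sigma$ is multiplied by a small constant times $k$. Taking $\sigma=2$, the weakest valid threshold in place of (2) is NP-hard to approximate within $c\Delta^{1/3}$, for an absolute $c>0$.

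*Proof.* Take the instance of Lemma 4. Add one *terminal tuple* of weight one, consisting of $k$ copies of $\mathsf 0$ and $k$ copies of $\mathsf 1$. Choose a polynomially bounded integer $W$ such that $W\omega_i\ge1$ for all $i$ and
$$\kappa:=c_1k\sigma W/300\ge1 .$$

*Construction.* Cubic graphs of algebraic connectivity at least $1/10$ can be built in polynomial time for all large even orders [16]. The graph $H$ has three parts.

- Each variable $z$ becomes such a cubic graph $B_z$, called its *block*.
- Each tuple $T_i$ becomes $\lceil W\omega_i\rceil$ nodes, called *hubs*. For each entry $z$ of its tuple, a hub has $\sigma$ edges into $B_z$. The blocks are large enough that each block node receives at most one hub edge.
- A path of $m$ new nodes, the *tail*, hangs from a node $o\in B_{\mathsf 0}$.

Let $n_0$ count the hubs and the nodes of nonterminal blocks. Give both terminal blocks the same polynomially bounded size $M\ge300\kappa n_0^3$, and put $m=\lceil4\sqrt{M/\kappa}\rceil$. By increasing $M$, we may assume that $m$ exceeds any given absolute constant. The graph is connected and has $\Delta=\sigma k^3$.

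*Energy between the terminals.* Take any profile, and let $f(z)$ be the average of $y$ on $B_z$. Lemma 2, with weight $1/3$ on block edges, gives
$$\sum_z\sum_{\alpha\in B_z}(y_\alpha-f(z))^2\le90\mathcal E. \tag{5}$$
For an edge from a hub $h$ to $\alpha\in B_z$,
$$\operatorname{dist}(f(z),S_h)^2\le3\big[(f(z)-y_\alpha)^2+\rho_\alpha^2+\operatorname{dist}(S_\alpha,S_h)^2\big].$$
Write $z_{h,a}$ for the entries of the tuple of $h$. Summing over hub edges and adding the internal energy of the hubs yields
$$\sigma\sum_h\Big[\sum_{s\in S_h}(s-y_h)^2+\sum_a\operatorname{dist}(f(z_{h,a}),S_h)^2\Big]\le300\mathcal E. \tag{6}$$
It follows that
$$\kappa\,(f(\mathsf 1)-f(\mathsf 0))^2\le\mathcal E \tag{7}$$
in each of two situations:

- **(A)** $\mathrm{opt}\ge c_1k$. The left side of (6) is at least $\sigma W\mathcal C(f)$, and (Q1) applies.
- **(B)** Every $S_\alpha$ is a singleton. Each of the $W$ hubs of the terminal tuple then has bracket at least $\frac k2(f(\mathsf 1)-f(\mathsf 0))^2$.

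*Disagreement.* Assume (7). We bound $\sum_\alpha(y_\alpha-f(\mathsf 0))^2$. By (5) and (7), the terminal blocks contribute at most $(90+M/\kappa)\mathcal E$.

Each of the other $n_0$ nodes outside the tail is within distance $n_0$ of a terminal block. By Lemma 2, $y$ changes by at most $\sqrt{3\mathcal E}$ along an edge. Such a node therefore satisfies
$$|y_\alpha-f(\mathsf 0)|\le(\sqrt3\,n_0+\sqrt{90}+1)\sqrt{\mathcal E}\le13n_0\sqrt{\mathcal E}.$$
The total contribution outside the tail is thus at most $2M\mathcal E/\kappa\le m^2\mathcal E/8$.

The tail, grounded at $o$, has smallest eigenvalue
$$\mu=4\sin^2\frac{\pi}{4m+2},\qquad \frac1{m^2}\le\mu\le\frac{\pi^2}{4m^2}.$$
Unit weights on its edges are admissible because $\sigma\ge2$. By Lemma 2 and (5), the tail contributes at most $(\sqrt{3/\mu}+\sqrt{90m})^2\mathcal E$. For large $m$, this is at most $3.1\mathcal E/\mu$. Since $m^2/8\le0.31/\mu$, we obtain
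$$D(y)\le3.5\,n\,\mathcal E/\mu. \tag{8}$$

In situation (B) we have $\mathcal E=y^T\widetilde{\mathbf L}y$, so (8) gives $\sigma_2(\widetilde{\mathbf L})\ge\mu/3.5$. Testing the grounded eigenvector of the tail, extended by zero, gives $\sigma_2(\widetilde{\mathbf L})\le\mu/(1-m/r)$. Since $r\ge2M$, every constructed graph satisfies
$$\mu/3.5\le\sigma_2(\widetilde{\mathbf L})\le1.1\mu,\qquad \frac{\sigma W}{M}=O\Big(\frac{\sigma_2(\widetilde{\mathbf L})}{k}\Big). \tag{9}$$

*The two cases.* If the formula is unsatisfiable, situation (A) holds for every profile. Lemma 1, (8) and (9) give
$$\Lambda^{-1}\le3.5n/\mu+1/2\le3.6n/\mu\le4n/\sigma_2(\widetilde{\mathbf L}).$$

If it is satisfiable, take $f$ with $f(\mathsf 0)=0$, $f(\mathsf 1)=1$ and $\mathcal C(f)=O(1)$. The terminal tuple adds at most one to this cost. Use the singleton $\{f(z)\}$ on $B_z$, the singleton $\{0\}$ on the tail, and near-optimal sets at the hubs. Then $\mathcal E=O(\sigma W)$ and $D(y)\ge nM/2$. Lemma 1 and (9) give the slow case. ∎

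## V. EXAMPLES

### A. Small network

This example explains why we compare with the exponent in [1] rather than with its Lyapunov inequality. Join three complete clusters of sizes $N$, $28N$, $28N$ in a path, with $N=504$ and one gateway per cluster. The eigenvalues of $\widetilde{\mathbf L}$ are $0,1,3$, so (2) holds with $\sigma=504$. Assumption 1 is not needed here.

Start from the state that is constant on clusters, with values $y=(1,2,-3)$. The function $V$ of [1] measures the unweighted disagreement of the cluster averages, plus a multiple of $\|e_x\|^2$. Since $e_x=0$ and $\widetilde{\mathbf L}y=(-1,6,-5)$,
$$\dot V(0)=-\sum_\alpha\frac{y_\alpha(\widetilde{\mathbf L}y)_\alpha}{N_\alpha}=\frac1N-\frac{27}{28N}>0 .$$
Thus, for unequal clusters, the decay inequality in [1] needs a prefactor larger than one. The exponent (1) remains valid under (2), by (3).

### B. Large network

Take the instance in the Appendix with one game vertex, $R=0$, and no consistency tuples. Its variables are the points $t\in\{0,1/q,\dots,1\}$. The soundness proof applies with Step 2 omitted and gives $\mathrm{opt}\ge c_1k$. The graph built from it in the proof of Theorem 2 therefore has $\Lambda\ge\sigma_2(\widetilde{\mathbf L})/(4n)$.

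To bound $\Phi$, set $y=t$ on $B_t$ and $y=0$ on the tail. Give each hub the value of its first entry. For admissible $w$, a hub contributes at most $\sigma$ times the squared range of its tuple. The weighted sum of squared ranges is at most $3$, with at most one from each of the step, scale and terminal tuples. By (9),
$$\Phi\le\frac{12\sigma W}{nM}=O(\Lambda/k).$$
Hence Theorem 1 is sharp for every $\sigma\ge2$, without any complexity assumption. On the same data, the lower bound in (3) loses a factor of order $\theta=k^3$.

## VI. APPENDIX

### A. Proof of Lemma 3

Partition $\mathbb R$ into cells $[j/k,(j+1)/k)$, and let $p_j$ be the fraction of samples in cell $j$. Then $\mathbb E\sum_jp_j^2\le3/k+1/d\le4/k$. Let $p^*$ be the largest fraction of samples in any set of at most $k/16$ cells. Cauchy–Schwarz gives $\mathbb Ep^*\le1/2$.

Suppose $(y,S)$ has cost at most $10^{-6}k$. Then at most $k/100$ points of $S$ are farther than $1/100$ from $y$. The open $1/k$-neighborhood of $S$ therefore meets at most
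$$(k/50+4)+3k/100\le k/16$$
cells. The samples in other cells cost at least $d(1-p^*)/k^2=k(1-p^*)$ in total.

Every pair $(y,S)$ thus has cost at least $10^{-6}k(1-p^*)$. Hence $\sqrt{Q(Y)}\ge10^{-3}\sqrt k\,(1-p^*)$, and we take expectations. ∎

### B. Proof of Lemma 4

We use two published facts.

- **Hypercontractivity** [17, Chapter 10]. Suppose a real function $P$ of independent uniform $q$-valued variables is a sum of terms, each depending on at most $j$ variables. Then $\mathbb EP^4\le(9q)^j(\mathbb EP^2)^2$.
- **Mean central limit theorem** [18]. A sum of independent centered variables $X_i$ of total variance $v>0$ can be coupled to a centered Gaussian of variance $v$ with mean absolute error at most $\sum_i\mathbb E|X_i|^3/v$.

By Cauchy–Schwarz, the latter error is at most $(\sum_i\mathbb EX_i^4/v)^{1/2}$. It is also at most $2\sqrt v$. Taking the geometric mean bounds it by
$$\sqrt2\,\Big(\sum_i\mathbb EX_i^4\Big)^{1/4}. \tag{10}$$

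**Construction.** We will choose an integer $J\ge8$ depending on $k$, and then a rational $\zeta$ depending on $k$ and $J$. Put $d=k^3$, $q=k^{2J+1}$ and $\mathbb T=(q^{-1}\mathbb Z)/\mathbb Z$. Delete isolated vertices of the game, and include the reverse of each edge with the inverse permutation.

The variables are triples $(u,t,x)$. Here $u$ is a game vertex, $t\in\{0,1/q,\dots,1\}$, and $x=(x_1,\dots,x_R)$ with $x_i\in\mathbb T^k$. Identify all variables having $t=0$ with $\mathsf 0$, and all having $t=1$ with $\mathsf 1$.

Draw a uniform edge $e=(u,v)$ and, independently, a uniform point $z=(t,x)$ with $t<1$. There are three families of tuples. The weight of an outcome is its probability times the stated factor.

1. *Consistency tuples*, with factor $1/\zeta$. The entries are $(u,t,x\circ\pi_e)$ and $(v,t,x)$, where $(x\circ\pi_e)_i=x_{\pi_e(i)}$.

2. *Step tuples*, with factor $q^2$. The entries are $(u,z)$ and $(u,z+\delta)$, with $\delta$ uniform in $\{0,1/q\}^{1+kR}$.

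3. *Scale tuples*, with factor $\epsilon^{-2}$, where $\epsilon$ is uniform in $\{k^{-J-1},\dots,k^{-2J}\}$. The tuple is omitted if $t>1-\epsilon$. Otherwise its entries are $(u,z+\delta^a)$ for $a=1,\dots,d$. The $\delta^a$ are independent copies of
$$\delta=\epsilon\,(p,\ b_1-p\mathbf 1,\dots,b_R-p\mathbf 1). \tag{11}$$
Here $p$ is uniform in $k^{-1}\mathbb Z\cap[1/4,3/4]$. Given $p$, the $b_i\in\{0,1\}^k$ are independent and uniform among vectors with exactly $pk$ ones.

The step tuples make the instance connected. For fixed $k,J,\zeta,R$, its size and weights satisfy the stated bounds.

**Completeness.** For $y\in\mathbb R^k$, write $\bar y$ for the mean of its coordinates, and define
$$\phi(y)=-\bar y+\max_{\nu\in(\frac12\mathbb Z)^k}\ \min_{1\le l\le k}\,(y_l-\nu_l+\bar\nu).$$
A minimum is at most a mean, so $\phi\le0$. Choosing $y-\nu\in[0,1/2)^k$ shows that $\phi\ge-1/2$. The function is 1-periodic in each coordinate and 2-Lipschitz in the maximum norm.

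The max–min selects an element of the discrete set $\bigcup_l(y_l+\frac1{2k}\mathbb Z)$, and the selection depends only on the order of these numbers. Call $y$ *generic* if no difference $y_l-y_{l'}$ with $l\ne l'$ lies within $\epsilon$ of $\frac1{2k}\mathbb Z$. For generic $y$, adding $\epsilon(b-p\mathbf 1)$ preserves both this order and $\bar y$. Hence there is an index $l$, depending only on $y$, such that
$$\epsilon p+\phi\big(y+\epsilon(b-p\mathbf 1)\big)=\phi(y)+\epsilon\,b(l) \tag{12}$$
for all $p$ and all $b\in\{0,1\}^k$ with $pk$ ones. By a union bound, a uniform $y\in\mathbb T^k$ fails to be generic with probability at most $3k^3\epsilon$.

Let $\lambda$ satisfy a $1-\zeta$ fraction of the edges. Set
$$f(u,t,x)=\chi\big(t+\phi(x_{\lambda_u})\big),\qquad \chi(s)=\min\{1,\max\{0,2s\}\}.$$
This equals $0$ at $t=0$ and $1$ at $t=1$. By (Q3), the consistency tuples cost at most $1$ in total, and the step tuples at most $36$.

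If $x_{\lambda_u}$ is generic, (12) shows that a scale tuple takes at most two values, at distance at most $2\epsilon$. Otherwise its range is at most $12\epsilon$. The scale tuples therefore cost at most $4+432k^{6}k^{-J-1}\le5$. Thus $\mathrm{opt}\le42$.

**Soundness.** Suppose the game has value at most $\zeta$, and let $f(\mathsf 0)=0$ and $f(\mathsf 1)=1$. By (Q1), we may assume $0\le f\le1$. We may also assume $\mathcal C(f)\le k$, since otherwise there is nothing to prove. Below, $C_k$ and $C_{k,J}$ denote constants that do not depend on $R$ or $\zeta$.

The function $g_u(t,x)=f(u,t,x)-t$ vanishes at $t=0$ and $t=1$. It is therefore a function on $\mathbb T^{1+kR}$, bounded by one in absolute value. Expand it as
$$g_u(z)=\sum_\xi\hat g_u(\xi)e^{2\pi\mathrm i\langle\xi,z\rangle}.$$
Here $\xi=(\xi_0,\xi_1,\dots,\xi_R)$ has integer entries in $(-q/2,q/2]$, with $\xi_i\in\mathbb Z^k$ for $i\ge1$. We write $|\xi|$ for its Euclidean norm.

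*Step 1: $f$ is nearly affine at a random scale.* For a step displacement $\delta$, (Q3) gives
$$q^2\,\mathbb E\big(g_u(z+\delta)-g_u(z)\big)^2\le8k+2\le9k.$$
Moreover, with the product taken over all scalar entries $\xi(l)$ of $\xi$,
$$\mathbb E|e^{2\pi\mathrm i\langle\xi,\delta\rangle}-1|^2\ge1-\prod_l\cos^2\frac{\pi\xi(l)}q\ge1-e^{-\pi^2|\xi|^2/q^2}\ge\tfrac12\min\{|\xi|^2/q^2,1\}.$$
Parseval's identity yields
$$\mathbb E_u\sum_\xi|\hat g_u(\xi)|^2\min\{|\xi|^2,q^2\}\le18k. \tag{13}$$

Let $g_u^\epsilon$ be the real trigonometric polynomial formed by the frequencies $|\xi|\le1/\epsilon$. For a displacement (11), define
$$\eta=\epsilon^{-1}\big[g_u(z+\delta)-g_u(z)-\langle\nabla g_u^\epsilon(z),\delta\rangle\big].$$
Given $p$, the terms $\langle\xi_i,b_i-p\mathbf 1\rangle$ are independent, centered, and bounded by $\sqrt k|\xi_i|$. Thus $\mathbb E\langle\xi,\delta\rangle^4\le C_k\epsilon^4|\xi|^4$. Apply Parseval in $z$, using $|e^{\mathrm is}-1-\mathrm is|\le s^2/2$ for $|\xi|\le1/\epsilon$ and $|e^{\mathrm is}-1|\le2$ otherwise. This gives
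$$\mathbb E_{z,\delta}\,\eta^2\le C_k\sum_\xi|\hat g_u(\xi)|^2\min\{\epsilon^2|\xi|^4,\epsilon^{-2}\}.$$
Summed over the $J$ geometrically spaced scales, the last minimum is at most $4\min\{|\xi|^2,q^2\}$. Averaging over $u$ and $\epsilon$ and using (13), we obtain
$$\mathbb E\eta^2\le C_k/J. \tag{14}$$

Put $a_0=1+\partial_tg_u^\epsilon(z)$ and $a_i=\nabla_{x_i}g_u^\epsilon(z)$. Then $\mathbb Ea_0=1$, and $\mathbb Ea_0^2\le C_k$ by (13). For $t\le1-\epsilon$,
$$\frac{f(u,z+\delta)-f(u,z)}{\epsilon}=a_0p+\sum_{i=1}^R\langle a_i,b_i-p\mathbf 1\rangle+\eta. \tag{15}$$

*Step 2: the coefficients $a_1,\dots,a_R$ are individually small.* Define
$$I_i(u)=\sum_{|\xi|\le q,\ \xi_i\ne0}|\hat g_u(\xi)|^2,\qquad 1\le i\le R.$$
A frequency with $|\xi|\le q$ has at most $q^2$ nonzero entries, so $\sum_iI_i(u)\le q^2$. Label the vertices independently, giving $u$ the label $i$ with probability at least $I_i(u)/q^2$. Since the game has value at most $\zeta$,
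$$\mathbb E_e\sum_iI_i(u)I_{\pi_e(i)}(v)\le q^4\zeta .$$

Let $\varrho_e$ be the $L^2$ distance between $g_u(t,x\circ\pi_e)$ and $g_v(t,x)$. The consistency tuples give $\mathbb E\varrho_e^2\le4k\zeta$. Each $\sqrt{I_i}$ is the norm of an orthogonal projection of a function of norm at most one. Hence $|I_i(u)-I_{\pi_e(i)}(v)|\le2\varrho_e$, and
$$\mathbb E_u\sum_iI_i(u)^2\le q^4\zeta+4q^2\sqrt{k\zeta}.$$

For fixed $u$ and $\epsilon$, each coordinate of $a_i$ is a sum of terms depending on at most $q^2$ coordinates of $z$. Its second moment is at most $4\pi^2q^2I_i(u)$. Hypercontractivity now gives
$$\mathbb E\sum_{i=1}^R|a_i|^4\le C_{k,J}\sqrt\zeta. \tag{16}$$

*Step 3: scale tuples are expensive.* Fix $u,\epsilon,z$ with $t\le1-\epsilon$. Let $F_1,\dots,F_d$ be the values of (15) at $\delta^1,\dots,\delta^d$. Given $p$, the covariance matrix of $b_i$ is $p(1-p)$ times a fixed matrix. The sum in (15) therefore has variance $\tau^2p(1-p)$, where $\tau$ does not depend on $p$.

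Apply (10) conditionally on $p$, independently for each entry. This couples the $F_a$ with i.i.d. copies $Y_a$ of
$$a_0p+\tau\sqrt{p(1-p)}\,\gamma,$$
where $\gamma$ is standard normal and independent of $p$. Averaging over $u,\epsilon,z$ and using (14) and (16) gives
$$\mathbb E\big[\mathbf 1_{t\le1-\epsilon}|F_a-Y_a|\big]\le C_kJ^{-1/2}+C_{k,J}\zeta^{1/8}. \tag{17}$$

Suppose $a_0\ne0$. Then $Y_a/a_0$ has the law of $p+\tau'\sqrt{p(1-p)}\,\gamma$ for some $\tau'\ge0$. Since $\sqrt3/4\le\sqrt{p(1-p)}\le1/2$, the conditional law of the noise is at most $2/\sqrt3$ times the law of $\tau'\gamma/2$.

For a half-open interval $I$ of length $1/k$, the translates $I-p$ are disjoint, and there are at least $k/2-1$ of them. Consequently
$$\Pr[Y_a/a_0\in I]\le\frac{2/\sqrt3}{k/2-1}\le\frac3k .$$
Lemma 3 and (Q1) give $\mathbb E[\sqrt{Q(Y)}\mid u,\epsilon,z]\ge|a_0|\sqrt k/2000$. This also holds trivially when $a_0=0$.

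The omitted event $t>1-\epsilon$ has probability at most $k^{-J}$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{t\le1-\epsilon}|a_0|]\ge1-C_kk^{-J/2}$. Jensen's inequality, (Q2) and (17) now yield
$$\sqrt{\mathcal C(f)}\ge\mathbb E\big[\mathbf 1_{t\le1-\epsilon}\sqrt{Q(F)}\big]\ge\frac{\sqrt k}{2000}\big(1-C_kk^{-J/2}\big)-d\big(C_kJ^{-1/2}+C_{k,J}\zeta^{1/8}\big).$$
Choose $J$ large and then $\zeta$ small, so that the right side is at least $\sqrt k/4000$. Neither choice depends on $R$. Hence $\mathrm{opt}\ge c_1k$. ∎
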